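\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{\LARGE\bf Persistent Monitoring Within a Constant Factor of the Optimal Weighted Latency for Any Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the problem of routing $N$ mobile agents among $M$ targets that must be revisited forever and that differ in urgency. The cost is the largest weighted time between visits. For one agent in an arbitrary finite metric space, we give a deterministic polynomial-time algorithm whose periodic trajectory is within an absolute constant factor of the global optimum. The best previous factor known to us is $O(\log M)$. For $N$ agents our factor is $O(N)$, independently of $M$ and of the weights. We then apply the method to targets with linear stochastic states estimated by Kalman-Bucy filters, assuming that the targets are at least four sensing radii apart and that each splits into independent scalar modes. If no mode is exponentially unstable, we approximate the largest weighted peak estimation error within a factor $O(N)$. With unstable modes, any achievable bounds on the peak errors are met within a factor of three by agents with $O(N)$ times the speed and $O(N^2)$ times the signal to noise ratio.
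\end{abstract}

\section{Introduction}

We consider a team of agents that must keep visiting a finite set of targets, whose uncertainties grow at different rates while they are unattended. Pinto, Andersson, Hendrickx and Cassandras \cite{source} model each target as a linear stochastic system and improve a periodic trajectory by gradient descent. Their method is local and starts from traveling salesman tours, which ignore the differences between targets. They propose, as future work, to generate the schedule from the uncertainties instead. A later paper \cite{minimax} minimizes the peak estimation error and searches greedily for sequences that visit some targets more often than others. We ask whether such a schedule can be computed efficiently with a global guarantee that does not deteriorate with the number of targets.

The obstacle is already present when sensing is instantaneous and perfect. A bound on the peak error is then a deadline for revisiting each target, and one obtains the \emph{min-max weighted latency} problem. For one agent, Alamdari, Fata and Smith \cite{afs} proved that it is APX-hard. They gave approximation factors $O(\log M)$ and $O(\log\rho)$, where $\rho$ is the ratio of the extreme weights. The same problem is known as continuous bamboo garden trimming, with the same factors \cite{bgt}. For $N$ agents, the factor $O(N^2\log\rho)$ of \cite{afshani} was improved to $O(N\log\rho)$ in \cite{chk}. Constant factors are known on a line \cite{afshani}, on trees \cite{trees} and for equal weights (see \cite{cyclic}). To our knowledge, no sublogarithmic factor was known for general metrics and weights, even for one agent.

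The main contribution of this paper is a constant-factor approximation for one agent in every metric space (Theorem~\ref{th:one}). By APX-hardness, this is best possible up to the value of the constant unless $\mathrm P=\mathrm{NP}$. For $N$ agents we obtain the factor $O(N)$ (Theorem~\ref{th:many}). We then return to noisy sensing, where the dwelling times must be chosen together with the route. For well separated targets with decoupled modes, Theorem~\ref{th:kb} approximates the optimal peak error within a factor $O(N)$. If some modes are exponentially unstable, it requires faster agents and stronger sensors.

The logarithm in earlier work comes from serving each class of similar weights by its own tour. An optimal agent may instead serve slow targets at no extra cost, by varying its route between urgent ones. A linear program captures this sharing, but it only prescribes how \emph{often} each target is visited. Sampling tours from its solution leaves occasional long gaps. We show that, at a constant loss, any fractional solution can be rearranged into a tree of acyclic flows. This structure can be halved repeatedly, so that the visits to all targets become evenly spaced.

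Several ingredients are known. We use the arborescence packing theorem of \cite{bfj,ps}. Friggstad and Swamy \cite{fs} make a fractional routing acyclic by following distances from a depot, and then use flow integrality. Our construction does this around many centers at many scales, while keeping the total charge to the fractional solution bounded. The halving step extends Euler splitting of bipartite graphs \cite{gabow}, and the averaging of the Riccati equation follows \cite{leny}. For the related inventory routing problem, which minimizes total travel over $T$ days, Bosman and Olver \cite{bo} obtain a factor $O(\log\log T)$.

Section~\ref{sec:form} defines the models. Section~\ref{sec:plan} constructs the tree of flows, and Section~\ref{sec:one} turns it into a trajectory for one agent. Section~\ref{sec:many} treats several agents, Section~\ref{sec:kb} treats targets with uncertain states, and Section~\ref{sec:end} concludes.

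\section{Problem Formulation}
\label{sec:form}

Let $V$ be a set of $M$ targets with a rational metric $d$. Join every two targets $u,v$ by a segment of length $d(u,v)$. We denote the resulting network by $\Gamma$, its shortest-path distance again by $d$, and its closed balls by $B(v,R)$. A trajectory consists of $N$ paths in $\Gamma$, defined for $t\ge0$, with speed at most one and freely chosen initial positions. It need not be periodic. A target is \emph{visited} when an agent is located at it.

The latency $\lambda_v$ is the supremum of the lengths of the time intervals containing no visit to $v$. Given rational weights $\alpha_v>0$, the first goal is to minimize
\begin{equation}\label{eq:lat}
L=\max_{v\in V}\alpha_v\lambda_v .
\end{equation}

In the model of \cite{source}, target $i$ lies at $x_i\in\mathbb R^P$ and has a state with dynamics $\dot\phi_i=A_i\phi_i+w_i$, where $w_i$ is white noise of intensity $Q_i\succ0$. Agent $j$ has position $s_j(t)\in\mathbb R^P$ and speed at most one. The covariance of the Kalman-Bucy filter satisfies
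\begin{equation}\label{eq:ric}
\dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i(t)\Omega_iG_i\Omega_i ,
\end{equation}
with $\Omega_i(0)\succ0$. Here $G_i\succeq0$ is the information matrix of the sensor and $\eta_i(t)=\sum_j\gamma^2(s_j(t)-x_i)$. The function $\gamma^2$ takes values in $[0,1]$, equals one at the origin and vanishes outside the sensing radius $r$. The second goal, as in \cite{minimax}, is to control the peak errors
\[
E_i=\limsup_{t\to\infty}\tr\,\Omega_i(t).
\]
The following assumptions are used only in Section~\ref{sec:kb}.

\begin{assumption}\label{as:sep}
$\|x_i-x_k\|\ge4r$ for $i\ne k$.
\end{assumption}

\begin{assumption}\label{as:mod}
For each $i$, the pair $(A_i,G_i)$ is detectable, and $A_i,Q_i,G_i$ are diagonal in a common orthonormal basis.
\end{assumption}

Assumption~\ref{as:mod} holds for detectable scalar targets and for the matrices used in the simulations of \cite{source}. The positions and the diagonal entries are rational inputs. Polynomial time means polynomial in $M$, $N$ and the bit length of the data.

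\section{From Visiting Frequencies to a Tree of Flows}
\label{sec:plan}

\subsection{Covers and Plans}

Fix a root $o\in V$ and rational frequencies $f_v\in(0,1]$, with $f_o=1$ and $M\ge2$. A \emph{tour} is a closed walk from $o$ through distinct targets. A \emph{cover} is a finite family of tours $P_k$ with weights $\mu_k>0$ such that
\[
m_v:=\sum_{k:\,v\in P_k}\mu_k\ge f_v\qquad(v\ne o).
\]
Its cost is $\Lambda=\sum_k\mu_k|P_k|$, where $|P_k|$ is the length of $P_k$.

A cover defines a circulation $z\ge0$ on the complete directed graph on $V$, with the same cost $\sum d(u,v)z_{uv}$, such that
\begin{equation}\label{eq:cut}
\sum_{u\notin S,\,w\in S}z_{uw}\ge f_v\quad\text{whenever }v\in S\subseteq V\setminus\{o\}.
\end{equation}
These constraints can be separated by minimum cut computations, so linear programs over them are solvable in polynomial time. For the converse we use the following known result.

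\begin{lemma}[\cite{bfj,ps}]\label{le:pack}
Given a rational circulation satisfying \eqref{eq:cut}, one can compute in polynomial time a weighted family of out-arborescences rooted at $o$, not necessarily spanning, with two properties. Those using an arc $uv$ have total weight at most $z_{uv}$, and those containing $v$ have total weight at least $f_v$.
\end{lemma}

Doubling and shortcutting the arborescences gives a cover whose cost is at most twice that of $z$.

A \emph{hierarchy} is a tree on $V$ rooted at $o$, in which no child has a larger frequency than its parent, together with a linear order on the children of each target. An \emph{excursion} of $u$ is a closed walk from $u$ through some of its children, in increasing order. A \emph{plan} assigns nonnegative weights to excursions so that every $v\ne o$ lies on excursions of its parent of total weight exactly $f_v$. Its cost is the weighted sum of the lengths.

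\begin{proposition}\label{pr:plan}
From a cover of cost $\Lambda$, one can compute in polynomial time a hierarchy that has a plan of cost at most $340\Lambda$.
\end{proposition}

The proof occupies the rest of this section.

\subsection{Construction of the Hierarchy}

Order the targets by nonincreasing frequency, with $o$ first, and write $u<v$ if $u$ comes earlier. Let $d_v=\min_{u<v}d(u,v)$. Parameterize each tour by arc length, which we call time. For $v\in P_k$ and $0\le h\le d(v,o)$, let $s_{k,v}(h)$ be the first time, at or after the passage through $v$, at which $P_k$ is at distance $h$ from $v$.

A \emph{mark} is a triple $(v,k,h)$. Its owner is $v$, its time is $s_{k,v}(h)$, and it is located at $P_k(s_{k,v}(h))$. The \emph{mass} of a set of marks is the sum, over $v$ and $k$, of $\mu_k$ times the Lebesgue measure of the corresponding values of $h$.

Algorithm~\ref{alg} maintains a set of current marks, initially empty. When $v$ is processed, $B(v,R)$ is called \emph{light} if the current marks in it have mass at most $f_vR/4$, and \emph{heavy} otherwise.

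\begin{algorithm}
\caption{Construction of the Hierarchy}\label{alg}
\begin{algorithmic}[1]
\For{each $v\ne o$, in order}
\State $R_v\gets d_v/8$
\While{$B(v,R_v)$ is heavy and $R_v>d_v/(8M)$}
\State $R_v\gets R_v/2$
\EndWhile
\If{$R_v=d_v/8$}
\State Call $v$ \emph{direct}. Its parent is a nearest earlier target.
\Else
\State Call $v$ a \emph{rider}. Its parent is the owner $u$ of the current marks in $B(v,2R_v)$.
\State Choose $h_v$ so that the set $\mathcal K_v$ of all $k$ for which $(u,k,h_v)$ is a current mark in $B(v,2R_v)$ satisfies $\sum_{k\in\mathcal K_v}\mu_k\ge f_v/8$.
\EndIf
\If{$B(v,R_v)$ is light}
\State Call $v$ a \emph{hub} and erase all marks in $B(v,R_v)$.
\State Create $(v,k,h)$ for all $P_k\ni v$ and $0<h<R_v/2$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Among the children of a target, the riders come first, by increasing $h_v$ with ties broken arbitrarily, and the direct children follow. The marks represent traffic moving away from a hub. A target that finds enough traffic nearby joins it by a short detour. A target that has to look farther pays for this by increasing the marked mass.

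Distances from a target are piecewise linear along each edge, with slopes $\pm1$. Hence, for each $v$ and $k$, the current values of $h$ form polynomially many intervals. Their endpoints have a common denominator of polynomial bit length, since each radius is halved $O(\log M)$ times. The algorithm therefore runs in polynomial time.

\begin{lemma}\label{le:radii}
The following statements hold.
\begin{enumerate}
\item[(a)] The parent of a rider $v$ is unique, and $h_v$ exists.
\item[(b)] $\sum_{v\text{ hub}}m_vR_v\le4\Lambda$ and $\sum_{v\ne o}f_vR_v\le\frac{65}{16}\Lambda$.
\item[(c)] If $p\in B(u,2R_u)$, then the sum of $R_v$ over all $v\ge u$ with $p\in B(v,2R_v)$ is at most $\frac32R_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ball $B(v,2R_v)$ is heavy. Suppose that it contains current marks at $p$ and $p'$, with owners $u<u'$. The first survived the processing of $u'$, so $d(p,u')>R_{u'}$, whereas $d(p',u')<R_{u'}/2$. Thus $R_{u'}/2<d(p,p')\le4R_v$ and
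\[
d(v,u')\le2R_v+R_{u'}/2<6R_v<d_v,
\]
which is impossible. All the marks in the ball therefore have one owner $u$. Their mass exceeds $f_vR_v/2$, and their values of $h$ lie in an interval of length $4R_v$ centered at $d(u,v)$. Averaging over this interval gives $h_v$.

(b) Two current marks on the same tour have different times. This is clear if they have the same owner. Otherwise the older one would have been erased when the newer one was created. Since $s\mapsto d(v,P_k(s))$ is 1-Lipschitz, a set of values of $h$ has measure at most that of the corresponding times. The current mass is therefore always at most $\Lambda$.

A hub $v$ creates mass $m_vR_v/2$ and erases at most $f_vR_v/4$. The mass thus increases by at least $m_vR_v/4$, which proves the first inequality. If $v$ is not a hub, then $R_v\le d(v,o)/(8M)$. Since $\Lambda\ge2f_vd(v,o)$, this gives $f_vR_v\le\Lambda/(16M)$, and the second inequality follows.

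(c) If $v<v'$ and $p$ lies in both $B(v,2R_v)$ and $B(v',2R_{v'})$, then $8R_{v'}\le d(v,v')\le2R_v+2R_{v'}$. Hence $R_{v'}\le R_v/3$, and the sum is bounded by a geometric series.
\end{proof}

\subsection{Length of the Plan}

The same part of a tour may serve many nested hubs. The next lemma shows that its length is nevertheless paid only once.

\begin{lemma}\label{le:len}
Fix $k$ and a set $\mathcal R$ of riders $w$ with $k\in\mathcal K_w$. For every hub $u\in P_k$, take the path from $u$ through its children in $\mathcal R$, in order. These paths have total length at most
\[
|P_k|+4\sum_{u\in P_k\text{ hub}}R_u+\frac{11}2\sum_{w\in\mathcal R}R_w .
\]
\end{lemma}

\begin{proof}
All hubs in this proof lie on $P_k$. For a hub $u$, let $I_u=[s_{k,u}(0),s_{k,u}(R_u/2)]$, so that $P_k(I_u)\subseteq B(u,R_u/2)$. The \emph{stop} of a child $w\in\mathcal R$ of $u$ is the time $s_{k,u}(h_w)\in I_u$. It is located within $2R_w$ of $w$, and the stops occur in the order of the children. A \emph{leg} of $u$ is an interval between two consecutive times in the list formed by $s_{k,u}(0)$ and these stops.

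A time in $I_u$ is \emph{kept} by $u$ if it lies in no $I_v$ with $v>u$. Otherwise it is \emph{taken} from $u$ by the first such $v$. For a leg $J=[s,s']$ of $u$, let $T(J)$ be the set of hubs that take from $u$ a subset of $J$ of positive measure. Then
\begin{equation}\label{eq:leg}
d(P_k(s),P_k(s'))\le|\{t\in J\text{ kept by }u\}|+\sum_{v\in T(J)}R_v .
\end{equation}
Indeed, the map $t\mapsto d(P_k(s),P_k(t))$ is 1-Lipschitz. The image of $J$ has measure at least the left side, and the image of $I_v$ has measure at most $R_v$. A time is kept by at most one hub, so the first terms on the right sum to at most $|P_k|$ over all legs.

Fix a hub $v$. We count the legs $J$ with $v\in T(J)$. Cut $I_v$ at the endpoints of the intervals $I_u$ with $u<v$, and at the stops of the riders $w\le v$ in $\mathcal R$. Let $n_v$ be the number of these cuts. On each resulting open interval, the last hub $u<v$ whose interval contains the time, if there is one, does not change. There, $v$ takes times from this $u$ only.

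Moreover, no child $w>v$ of $u$ has its stop in $I_v$, because the marks of $u$ with times in $I_v$ were erased when $v$ was processed. The open interval therefore meets at most one leg of $u$. It follows that $v\in T(J)$ for at most $1+n_v$ legs.

Each cut originates from a target $w\le v$ and is located in $B(w,2R_w)\cap B(v,2R_v)$. By Lemma~\ref{le:radii}(c), one endpoint or stop originating from $w$ contributes at most $\frac32R_w$ to $\sum_vn_vR_v$. Summing \eqref{eq:leg} over all legs thus gives at most
\[
|P_k|+\sum_{u\text{ hub}}R_u+\frac32\Big(2\sum_{u\text{ hub}}R_u+\sum_{w\in\mathcal R}R_w\Big).
\]
Replacing the location of the stop of $w$ by $w$ itself adds at most $4R_w$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{pr:plan}]
For each $k$, form a random set $\mathcal R_k$ by including every rider $w$ with $k\in\mathcal K_w$ with probability
\[
f_w\Big/\Big(8\sum_{l\in\mathcal K_w}\mu_l\Big)\le1 .
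\]
Give weight $8\mu_k$ to the paths of Lemma~\ref{le:len} for $\mathcal R_k$, and average over the random choices. Every rider $w$ then receives weight exactly $f_w$ from its parent. For a direct target $w$, give weight $f_w$ to the edge from its parent, whose length is $8R_w$. By Lemmas~\ref{le:len} and~\ref{le:radii}(b), the total weighted length is at most
\[
8\Lambda+32\sum_{u\text{ hub}}m_uR_u+8\sum_{w\ne o}f_wR_w\le170\Lambda .
\]
Closing each path into an excursion at most doubles its length.
\end{proof}

Randomness serves here only to show that a cheap plan exists. The algorithm will find one by a minimum cost flow computation.

\section{Periodic Trajectories for a Single Agent}
\label{sec:one}

\subsection{Spacing the Visits Evenly}

Walks in this section have unit speed and may include pauses at targets. A \emph{round} is a closed walk from $o$. Let $\Delta$ be the diameter of $V$ and $K=\lceil\log_2M\rceil$.

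\begin{proposition}\label{pr:round}
Let $f_v\in\{1,\frac12,\dots,2^{-K}\}$, and let $\delta_v\ge0$ be rational dwelling times. From a cover of cost $\Lambda$, one can compute in polynomial time a sequence of $2^K$ rounds, each of duration at most
\[
340\Lambda+\sum_vf_v\delta_v+12\Delta ,
\]
with the following property. For every $v$, when the sequence is divided into consecutive blocks of $1/f_v$ rounds, each block contains a visit to $v$ and pauses at $v$ totaling at least $\delta_v$.
\end{proposition}

\begin{proof}
Take the hierarchy of Prop.~\ref{pr:plan}. Let $n$ be a power of two, and let $W\ni o$ be a set of targets that contains the parent of each of its other members. An \emph{$n$-system} on $W$ is a collection of walks, each labeled by a member of $W$, such that:
\begin{enumerate}
\item[(i)] each end of a walk labeled $u$ is either $u$ or a child of $u$ in $W$, and if both ends are children, the start strictly precedes the end;
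\item[(ii)] among the walks labeled by the parent of $w\in W\setminus\{o\}$, exactly $nf_w$ start at $w$ and exactly $nf_w$ end at $w$.
\end{enumerate}
Its \emph{load} is the total duration of the walks plus $n\sum_{w\in W}f_w\delta_w$.

\emph{Initialization.} For each $u$, a plan multiplied by $2^K$ is a flow from $u$, through its children in increasing order, to a copy of $u$. The throughput $2^Kf_w$ of each child is an integer. An integral minimum cost flow with these throughputs therefore exists and can be computed. Regard each unit of flow on each arc as a walk labeled $u$. This gives a $2^K$-system on $V$ with load at most $2^K(340\Lambda+\sum_vf_v\delta_v)$.

We now describe two operations on an $n$-system on $\{w:nf_w\ge1\}$.

\emph{Absorption.} Suppose that some $w\ne o$ in $W$ has $nf_w=1$. Since frequencies do not increase down the tree, we may choose $w$ with no child in $W$. All walks labeled $w$ are then closed at $w$. Under the label of its parent, one walk ends at $w$ and a different one starts there. Concatenate the first of these, a pause $\delta_w$, all walks labeled $w$, and the second. Give the result the label of the parent and remove $w$ from $W$. Conditions (i) and (ii) and the load are preserved. Repeat until $nf_w$ is even for every $w\in W\setminus\{o\}$.

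\emph{Splitting.} Let $n\ge2$. For each $w\in W\setminus\{o\}$, pair up the $nf_w$ walks in (ii) that start at $w$, and separately pair up those that end at $w$. Every walk is in at most one pair of each kind. The graph whose nodes are the walks and whose edges are the pairs thus consists of paths and even cycles. Color its nodes red and blue so that each pair has both colors.

Lay the walks end to end on a time axis, component by component, following each path or cycle. Exchange the colors before a moving point of this axis. As the point moves from one end to the other, the difference between the red and blue durations changes continuously into its negative. Stop where it vanishes, in a walk $e$ with label $u$.

Cut $e$ at that point and extend each of its two parts to a closed walk at $u$. Every point of $\Gamma$ is within $\frac32\Delta$ of $u$, so this adds at most $\frac52\Delta$ to each color. At most three pairs now fail to supply one walk of each color: those that contained $e$, and the pair closing its cycle. All of them have label $u$.

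Consider such a pair of walks starting at $w$. If a color has no walk from the pair, add to it the edge from $w$ to $u$. If it has two, prefix one of them with the edge from $u$ to $w$. Treat pairs of walks ending at $w$ symmetrically. Each repair adds at most $\Delta$ to each color and preserves (i). The two colors are now $(n/2)$-systems, each with at most half the original load plus $6\Delta$.

\emph{Recursion.} Assign the initial system to the whole sequence of rounds. After absorbing and splitting, assign the two new systems to the two halves of the current block. When $n=1$, absorption leaves only closed walks at $o$. Concatenate them with a pause $\delta_o$ to obtain the round. Its duration is at most $2^{-K}$ times the initial load plus $6\Delta(1+\frac12+\cdots)$, as claimed.

A target $v\ne o$ is absorbed once in each block of $1/f_v$ rounds. Later operations only concatenate, cut and extend walks, so its visit and its pause remain in that block. Finally, there are $O(M^2)$ initial walks and fewer than $2M$ splittings, each adding a bounded number of edges.
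\end{proof}

\subsection{Approximation of the Optimal Latency}

\begin{theorem}\label{th:one}
For one agent, any finite metric and any positive weights, a deterministic polynomial-time algorithm computes a periodic trajectory whose cost \eqref{eq:lat} is at most $7000$ times the infimum over all trajectories.
\end{theorem}

\begin{proof}
Assume $M\ge2$ and let $o$ have the largest weight. Set $j_v=\lfloor\log_2(\alpha_o/\alpha_v)\rfloor$ and $f_v=2^{-\min(j_v,K)}$. The algorithm finds a cheapest circulation satisfying \eqref{eq:cut} and converts it into a cover by Lemma~\ref{le:pack}. It then repeats the rounds of Prop.~\ref{pr:round}, with all $\delta_v=0$.

Consider any trajectory of finite cost $L$, and let $D=L/\alpha_o$. Every closed interval of length $L/\alpha_v$ contains a visit to $v$. In particular $d(o,v)\le D/2$ for all $v$, so $\Delta\le D$. The targets visited in a window $[nD,(n+1)D]$ include $o$ and lie on a tour of length at most $2D$. Target $v$ occurs in at least one of any $2^{j_v+1}$ consecutive windows.

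Give equal weights, with sum two, to the tours of the first $2^{1+\max_vj_v}$ windows. Add the round trip from $o$ to each target with weight $2^{-K}$. This is a cover of cost at most $5D$. The computed cover therefore has $\Lambda\le10D$, and each round lasts at most $3412D$. Consecutive visits to $v$ are at most $2/f_v\le2\alpha_o/\alpha_v$ round durations apart. Hence $\alpha_v\lambda_v\le6824L$.
\end{proof}

\section{Multiple Agents}
\label{sec:many}

\subsection{Demand Functions}

With noisy sensing, a target tolerates a longer absence if it is observed for longer. We therefore work with a generalization of deadlines. A \emph{demand function} $\pi_i$ is a nondecreasing map from $\{2^j:j\in\mathbb Z\}$ to the nonnegative rationals and $\infty$. One may think of $\pi_i(D)$ as the sensing rate that target $i$ needs to withstand absences of length $D$.

Write $\avg{\cdot}$ for the limit of $\frac1T\int_0^T$ along a fixed free ultrafilter on the positive integers $T$. This average is defined and shift invariant on bounded measurable functions. The \emph{density} of a set of times is the average of its indicator. Target $i$ is \emph{idle at $(t,D)$} if it is not visited during $[t,t+D]$. A trajectory \emph{meets the demands} if:
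\begin{enumerate}
\item[(D1)] for each $D$ and all large $t$, the sum of $\pi_i(D)$ over the targets idle at $(t,D)$ is at most $5N$;
\item[(D2)] there are $\beta_i\ge0$ with $\sum_i\beta_i\le10N$ such that $\pi_i(D)\le\beta_i$ whenever $\{t:i\text{ is idle at }(t,D)\}$ has density at least $\frac12$.
\end{enumerate}

\begin{proposition}\label{pr:many}
There is an absolute constant $C_0$ such that the following holds with $\sigma=C_0N$. Let $D_{\min},D_{\max}$ be powers of two. Suppose that $D_{\min}$ is smaller than every distance between targets, and that $\pi_i(D_{\min})\le5N$ and $\pi_i(D_{\max})=\infty$ for all $i$. In time polynomial in the input and $\log(D_{\max}/D_{\min})$, one can either certify that no trajectory meets the demands, or compute:
\begin{enumerate}
\item powers of two $\ell_i$ with $p_i:=\pi_i(2\ell_i)<\infty$, and
\item periodic paths for $N$ agents of speed at most $\sigma$, such that every closed time interval of length $\ell_i$ contains a visit to $i$ and pauses at $i$ totaling at least $p_i\ell_i/\sigma^2$.
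\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: clusters.} Process the scales $D=D_{\min},2D_{\min},\dots,D_{\max}$. Let $W$ be the set of targets still unassigned at the start of scale $D$. Call $c\in W$ \emph{urgent} at this scale if
\[
\sum_{i\in W\cap B(c,D)}\pi_i(D)>5N .
\]
Consider all targets that were urgent at some scale up to $D$, and join two of them if their distance is at most $4D$. Each component $C$ that contains a target $c$ urgent at scale $D$ defines a \emph{zone} $Z=\{p\in\Gamma:d(p,C)\le2D\}$ with core $C$. It also defines a \emph{cluster} $W\cap Z$ with root $c$, whose targets become assigned. Zones of the same scale are disjoint. No target is urgent at $D_{\min}$, and all are assigned after $D_{\max}$.

In Steps 2--4 we assume that some trajectory meets the demands. We discard an initial time interval so that (D1) holds at all times for the finitely many scales used. If $c$ is urgent at scale $D$, then $W\cap B(c,D)$ is visited in every closed interval of length $D$. In particular, some agent is always within $2D$ of $c$.

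\emph{Step 2: there are at most $N$ clusters.} We prove the following by induction. After $k$ zones are formed, there are $N-k$ paths that make all the visits of the trajectory to targets outside these zones. The paths have speed at most one, except that they may jump instantly between two points of one zone.

Let the next zone be $Z$, with scale $D$, core $C$ and root $c$. In each interval $[nD,(n+1)D]$, one of the paths visits $W\cap B(c,D)$. In particular $k<N$. This path stays in $Z$ during the whole interval, as we now check.

While it is in $Z$, it cannot meet another zone of scale $D$. A zone of smaller scale lies within $D$ of its own core. If the path meets such a zone, that core has a point within $3D$ of $C$, and is therefore contained in $C$. Hence both ends of any jump are within $D$ of $C$, as is the visited target. In either direction of time, the path moves at most a further distance $D$, so it stays in $Z$.

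At time $(n+1)D$, the paths selected for the two adjacent intervals are both in $Z$. If they differ, exchange their continuations, which requires only jumps within $Z$. After these exchanges one path never leaves $Z$. Deleting it completes the induction.

\emph{Step 3: bounds for one cluster.} Fix a cluster of scale $D$ with core $C$, and a time $t$. For each point of $C$, select an agent within $2D$ of it. The selected agents can be connected by links of length at most $8D$, and every target of the cluster is within $4D$ of one of them. The cluster thus has diameter $\Delta\le8ND$.

An agent that visits the cluster during $[t,t+D]$ is, at time $t$, within $5D$ of a selected agent. Take a spanning tree on all these agents, a link to the root, and their paths during the window. The total length is at most $9ND$. The targets of the cluster visited in $[t,t+D]$ therefore lie on a tour of length at most $18ND$.

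We also have
\begin{equation}\label{eq:dem}
\sum_{i\in W}\pi_i(D/4)\le5N(N+1).
\end{equation}
Indeed, the members of $W$ within $D/4$ of a given agent lie within $D/2$ of any one of them. That target was not urgent at scale $D/2$, so they contribute at most $5N$. The members of $W$ farther than $D/4$ from all agents are idle at $(t,D/4)$ and contribute at most $5N$ by (D1).

\emph{Step 4: a linear program.} Let $2^K$ be the smallest power of two that is at least the size of the cluster. The variables are a circulation $z$ on the cluster and, for each of its targets, a probability vector $\xi_i$ on those $j\in\{0,\dots,K\}$ with $\pi_i(2^jD/4)<\infty$. The constraints are \eqref{eq:cut} with $f_i=\sum_j2^{-j}\xi_{ij}$, together with
\begin{equation}\label{eq:lp}
\begin{gathered}
\sum d(u,v)z_{uv}\le52ND,\\
\sum_{i,j}\xi_{ij}\pi_i(2^jD/4)\le20N^2 .
\end{gathered}
\end{equation}

This program is feasible. Put all the mass of $\xi_i$ on the least $j<K$ such that $i$ is idle at $(t,2^jD)$ with density less than $\frac12$, or on $j=K$ if there is none. If this $j$ is positive, then $\pi_i(2^jD/4)\le\beta_i$ by (D2). The targets with $j=0$ are covered by \eqref{eq:dem}. This gives the second inequality.

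If $j<K$, then $i$ is visited in $[t,t+D]$ with density at least $2^{-j-1}$. Take twice the time average of the tours of Step 3, and add the round trip to each target with weight $2^{-K}$. The resulting circulation satisfies \eqref{eq:cut} and costs at most $36ND+2\Delta\le52ND$.

\emph{Step 5: the schedule.} The algorithm reports that the demands cannot be met if there are more than $N$ clusters, if a cluster has $\Delta>8ND$, or if a program is infeasible. Otherwise it gives one agent to each cluster. If the cluster is a single target, the agent stays there and $\ell_i=D/8$.

For a larger cluster, let $j_i$ be a median of $\xi_i$, except that $j_i=0$ for the root. Set
\[
f_i=2^{-j_i},\qquad \ell_i=2^{j_i}D/8,\qquad \delta_i=8p_i\ell_i/N .
\]
By monotonicity in $j$, the circulation $2z$ satisfies \eqref{eq:cut} for these frequencies, and $\sum_ip_i\le40N^2$. Lemma~\ref{le:pack} gives a cover with $\Lambda\le208ND$, while $\sum_if_i\delta_i\le40ND$. The rounds of Prop.~\ref{pr:round} thus last at most $10^5ND$.

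Pad every round to this duration and run the sequence periodically, accelerated by $\sigma=16\cdot10^5N$. A round now lasts $D/16$, and a block of $1/f_i$ rounds lasts $\ell_i/2$. Every closed interval of length $\ell_i$ contains a whole block. It therefore contains a visit and pauses totaling at least $\delta_i/\sigma\ge p_i\ell_i/\sigma^2$. All periods are powers of two, so the agents have a common period.
\end{proof}

\subsection{Approximation of the Optimal Latency}

\begin{theorem}\label{th:many}
For $N$ agents, any finite metric and any positive weights, a deterministic polynomial-time algorithm computes a periodic trajectory whose cost \eqref{eq:lat} is at most $C_0N$ times the infimum over all trajectories.
\end{theorem}

\begin{proof}
We may assume $M>N$. For a trial value $L$, let $\pi_i(D)=0$ if $D\le L/\alpha_i$, and $\pi_i(D)=\infty$ otherwise. A trajectory of cost at most $L$ meets these demands with $\beta_i=0$. If Prop.~\ref{pr:many} returns paths, then $\ell_i\le L/(2\alpha_i)$, and slowing them down by $\sigma$ gives cost at most $\sigma L/2$.

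In an interval shorter than the smallest distance between targets, at most $N$ targets are visited. This distance times $\min_i\alpha_i$ is thus a lower bound on the optimum. Start with this $L$ and double it until paths are returned. At that point $L$ is at most twice the optimum. A tour of all the targets shows that the number of trials is polynomial.
\end{proof}

\section{Targets with Uncertain States}
\label{sec:kb}

\subsection{Sensing Rates and Absences}

Under Assumption~\ref{as:mod}, a diagonal solution of \eqref{eq:ric} splits into scalar modes. For a mode with entries $(a,q,g)$ of $(A_i,Q_i,G_i)$, the variance $X$ and the information $Y=1/X$ satisfy
\[
\dot X=2aX+q-g\eta_iX^2,\qquad \dot Y=g\eta_i-\psi(Y),
\]
where $\psi(Y)=2aY+qY^2$. Let $\Sigma(p)$ be the positive root of $2a\Sigma+q=gp\Sigma^2$, or $\infty$ if there is none. Let $U(\ell)=q\int_0^\ell e^{2as}ds$, and define
\[
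F_i(p,\ell)=\sum_{\text{modes of }i}\big(e^{2a\ell}\Sigma(p)+U(\ell)\big).
\]
This is the error after steady sensing at rate $p$ followed by an absence of length $\ell$. Each term is nonincreasing in $p$ and nondecreasing in $\ell$. The next two lemmas show that $F_i$ describes what is sufficient and, up to constants, what is necessary.

\begin{lemma}\label{le:suf}
Let $p>0$. If $\eta_i$ is periodic and its integral over every interval of length $\ell$ is at least $p\ell$, then $E_i\le F_i(p,\ell)$.
\end{lemma}

\begin{proof}
For a detectable target under nonzero periodic sensing, all positive definite solutions of \eqref{eq:ric} converge to one periodic solution \cite[Prop.~2]{source}. We may therefore start each mode at $Y=y:=1/\Sigma(p)$. Since $\psi$ is convex and $\psi(0)=0$, we have $\psi\le\psi(y)=gp$ on $[0,y]$.

Given $t$, let $s\le t$ be the last time with $Y(s)\ge y$. If $t-s\ge\ell$, then $Y<y$ on $(s,s+\ell]$, and integration gives $Y(s+\ell)\ge y+gp\ell-gp\ell=y$. This is a contradiction, so $t-s<\ell$. Comparison with the unobserved dynamics now gives $X(t)\le e^{2a\ell}\Sigma(p)+U(\ell)$.
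\end{proof}

\begin{lemma}\label{le:nec}
Suppose that $E_i\le b_i$. Then $F_i(\avg{\eta_i},0)\le b_i$. Moreover, for $D>0$, let
\[
\omega_i^D(t)=\avg{\eta_i}+\frac1M+\frac2D\int_0^te^{-s/D}\eta_i(t-s)\,ds .
\]
For all large $t$ such that $\eta_i=0$ on $[t,t+D]$,
\[
F_i(\omega_i^D(t),D/2)\le2.7\,b_i .
\]
\end{lemma}

\begin{proof}
Replacing $\Omega_i(0)$ by a smaller multiple of the identity only decreases the solution, so we may assume that it is diagonal. Each $Y$ is bounded, so $g\avg{\eta_i}=\avg{\psi(Y)}\ge\psi(\avg Y)$. Hence $\avg X\ge1/\avg Y\ge\Sigma(\avg{\eta_i})$, and summing over the modes proves the first claim.

A mode with $2aD<1$ contributes to $F_i(\omega_i^D(t),D/2)$ at most $e^{1/2}\Sigma(\avg{\eta_i})+X(t+D)$, because $X(t+D)\ge U(D)$.

For a mode with $2aD\ge1$, we have $g>0$ and $\dot Y\le g\eta_i-Y/D$. Let $p=(\omega_i^D(t)-\avg{\eta_i})/2$. For large $t$, integration gives $Y(t)\le gDp$. With $H=e^{2aD}/(gDp)$, it follows that
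\[
X(t+D)\ge H+U(D)\ge H+qD/2+U(D/2).
\]
On the other hand, $\Sigma(2p)\le a/(gp)+\sqrt{q/(2gp)}$, so
\[
e^{aD}\Sigma(2p)\le HaDe^{-aD}+\sqrt{HqD/2}\le H+qD/2 .
\]
This mode thus contributes at most $X(t+D)$. The total is at most $e^{1/2}b_i+\tr\,\Omega_i(t+D)$, and $e^{1/2}+1<2.7$.
\end{proof}

\subsection{Approximation of the Optimal Peak Error}

\begin{theorem}\label{th:kb}
Let Assumptions~\ref{as:sep} and~\ref{as:mod} hold, and let $\nu=4C_0N$.
\begin{enumerate}
\item[(a)] Given rational $b_i>0$, a polynomial-time algorithm does one of two things. Either it certifies that no trajectory of $N$ unit-speed agents achieves $E_i\le b_i$ for all $i$, or it returns a periodic trajectory of $N$ agents of speed at most $\nu$ that achieves $E_i\le3b_i$ for all $i$ when $\eta_i$ is replaced by $\nu^2\eta_i$.
\item[(b)] Suppose also that no $A_i$ has a positive eigenvalue. With the original speed and sensors, one can compute in polynomial time a periodic trajectory for which $\max_i\alpha_iE_i$ is at most $6\nu$ times its infimum over all trajectories.
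\end{enumerate}
\end{theorem}

\begin{proof}
(a) Targets with $F_i(0,0)\le3b_i$ need no observation and are set aside. For the others, let $\pi_i(D)$ be the least $p\in\{\frac1M,\frac2M,\dots,5N\}$ with $F_i(p,D/2)\le3b_i$, or $\infty$ if there is none. The argument below works for any nondecreasing demand function between those defined by the thresholds $3b_i$ and $2.7b_i$. It therefore suffices to evaluate $F_i$ with finite precision.

Choose a rational metric with $\frac14\|x_i-x_k\|\le d(i,k)\le\frac12\|x_i-x_k\|$. By Assumption~\ref{as:sep}, passing from the sensing region of $i$ to that of $k$ takes time at least $d(i,k)$. Every agent can thus be shadowed by a unit-speed agent on $\Gamma$ that is at $i$ whenever the original agent senses $i$. Also, $\sum_i\eta_i\le N$.

Suppose that some trajectory achieves $E_i\le b_i$ for all $i$. If its shadow leaves $i$ idle at $(t,D)$ and $t$ is large, Lemma~\ref{le:nec} gives
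\[
\pi_i(D)\le\omega_i^D(t)+1/M .
\]
The right sides sum to at most $3N+2\le5N$, which is (D1). Each has time average $3\avg{\eta_i}+2/M$, so (D2) holds with $\beta_i=6\avg{\eta_i}+4/M$. The shadow therefore meets the demands.

Choose $D_{\min}$ below all distances, with $aD_{\min}\le\frac12$ for all modes and $D_{\min}\tr\,Q_i\le b_i$ for all $i$. If the bounds are achievable, then $F_i(N,0)\le b_i$ and $F_i(N,D_{\min}/2)\le\frac32e^{1/2}b_i<2.7b_i$. A value $\pi_i(D_{\min})=\infty$ thus certifies that they are not. Choose $D_{\max}$ so that, for each remaining target, the sum of $U(D_{\max}/2)$ over its modes exceeds $3b_i$. This is possible with polynomial bit length, since that sum is either at least linear in $D_{\max}$ or converges exponentially to the rational number $F_i(0,0)>3b_i$.

Apply Prop.~\ref{pr:many}. If it returns paths, follow them along straight segments in $\mathbb R^P$, at speed at most $4\sigma=\nu$. The integral of $\nu^2\eta_i$ over any interval of length $\ell_i$ is at least $p_i\ell_i$. Lemma~\ref{le:suf} gives $E_i\le F_i(p_i,\ell_i)\le3b_i$.

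(b) Slow the trajectory of (a) down by the factor $\nu$. If $X$ is a modal variance in (a), then $\tilde X(t)=\nu X(t/\nu)$ satisfies
\begin{align*}
\dot{\tilde X}&=2a\tilde X/\nu+q-g\eta_i(t/\nu)\tilde X^2\\
&\ge2a\tilde X+q-g\eta_i(t/\nu)\tilde X^2,
\end{align*}
because $a\le0$. By comparison, the slowed trajectory achieves $E_i\le3\nu b_i$ with the original sensors.

Take $b_i=b/\alpha_i$. Start from a power of two just below $\max_i\alpha_iF_i(N,0)$, which is a lower bound on the optimum by Lemma~\ref{le:nec}. Double $b$ until a trajectory is returned. Then $b$ is at most twice the optimum. Lemma~\ref{le:suf}, applied to a tour of all targets with unit pauses, shows that the number of trials is polynomial.
\end{proof}

With unstable modes the error is exponential in the revisit time, so slowing a trajectory down can increase it by an arbitrary factor. This is why part (a) changes the agents.

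\section{Conclusion and Future Work}
\label{sec:end}

We have shown that prescribed visiting frequencies can be realized with evenly spaced visits at a constant loss, in any metric space. This gives a constant-factor approximation of the min-max weighted latency for one agent and a factor $O(N)$ for $N$ agents. For separated targets with decoupled modes, it also gives global guarantees on the peak Kalman-Bucy error.

The constants are large and have not been optimized. In practice the trajectories would serve as starting points for local methods such as those of \cite{source,minimax}. We do not know whether the dependence on $N$ can be removed in general metrics. Our estimation results do not cover overlapping sensing regions, coupled or oscillatory modes, or the time-averaged error used in \cite{source}.

\end{document}
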